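# A canonical normal form for semidefinite programs without strict complementarity, and the classification of its types

Claude

*Autonomous unpublished manuscript*

## Abstract

Pataki recently showed that a semidefinite program (SDP) without strict complementarity has a normal form in which two facial reduction sequences certify the ranks of the optimal solutions. The lengths and block structures of these sequences are not determined by the SDP, and they only bound the singularity degrees from above.

We strengthen this theorem. Our normal form uses the same operations, but it certifies the *exact* singularity degrees of the primal and dual optimal sets. Its block structure, an integer matrix that we call the *type*, is unique. We then determine all types. A matrix is a type exactly when its support satisfies a staircase condition, and for each type we find every possible number of constraints, with and without Slater's condition.

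As consequences, we generate all such SDPs with a prescribed primal singularity degree, and we characterize the singularity degree of an arbitrary feasible semidefinite system. We also show that computing the singularity degree is polynomial-time equivalent to semidefinite feasibility.

## 1 Introduction

We study the primal-dual pair

$$
(P)\quad \inf\{\langle C,X\rangle:\ \mathcal AX=b,\ X\succeq0\},\qquad
(D)\quad \sup\{\langle b,y\rangle:\ Z=C-\mathcal A^*y\succeq0\}.
$$

Here $\mathcal AX=(\langle A_i,X\rangle)_{i=1}^m$, all matrices are symmetric of order $n$, and the $A_i$ are linearly independent.

The pair *fails strict complementarity* if both problems attain the same optimal value, and the maximum ranks $r$ and $s$ of an optimal $X$ and an optimal $Z$ satisfy $r+s<n$. In a suitable orthonormal basis, such solutions are

$$
X^*=\begin{pmatrix}0&0&0\\0&0&0\\0&0&\Lambda\end{pmatrix},\qquad
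Z^*=\begin{pmatrix}\Gamma&0&0\\0&0&0\\0&0&0\end{pmatrix},\qquad r+s<n, \tag{1.1}
$$

with $\Lambda$ and $\Gamma$ diagonal positive definite of orders $r$ and $s$.

The severity of the failure is measured by the singularity degrees $d_P$ and $d_D$ of the two optimal sets. These are the numbers of facial reduction steps that the sets require, and they give the exponents $2^{-d_P}$ and $2^{-d_D}$ in Sturm's error bound [9].

Pataki [6, Theorem 1] proved that optimal solutions of the form (1.1) both have maximum rank exactly when row operations and rotations can expose two certificates:

- a sequence $(Z^*,A_1,\dots,A_k)$ that forces the first $n-r$ rows of every optimal $X$ to vanish, one block at a time;
- a sequence $(X^*,Y_1,\dots,Y_\ell)$ that does the same for the last $n-s$ rows of every optimal $Z$.

They show that $d_P\le k+1$ and $d_D\le \ell+1$. The next example shows what they leave open. We write $E_{uv}$ for the matrix with ones in positions $(u,v)$ and $(v,u)$ and zeros elsewhere.

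**Example 1.** Sturm's SDP, in the version used in [6], has $n=4$, $b=0$ and

$$
C=Z^*=E_{11},\quad A_1=2E_{22}-E_{14},\quad A_2=2E_{33}-E_{24},\quad X^*=E_{44}.
$$

The sequence $(Z^*,A_1,A_2)$ certifies the primal rank. Let $W_1=E_{33}+E_{24}$ and $W_2=E_{22}+E_{14}$. Both $(X^*,W_1,W_2)$ and $(X^*,W_1+W_2)$ certify the dual rank, so $\ell$ is not unique. We will see that $d_P=3$.

Now add the constraint $\langle A_3,X\rangle=0$ with $A_3=E_{24}-E_{14}$. The certificates $(Z^*,A_1,A_2)$ and $(X^*,W_1+W_2)$ remain valid. However, $(Z^*,A_1+A_2+A_3)$ is now a certificate too, and $d_P$ has dropped to $2$.

This suggests three questions.

- **(Q1)** Is there a normal form whose block structure is unique and which certifies the exact values of $d_P$ and $d_D$?
- **(Q2)** Which block structures occur, and with how many constraints?
- **(Q3)** Can we generate SDPs whose singularity degree, with all constraints present, is prescribed?

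Our answer to (Q1) is the following.

**Informal Theorem 1.** *The two certificates can be chosen so that each is "retraced" by a sequence from the other side, which eliminates the same blocks in reverse order and has certain zero rows. One rotation displays all four sequences. In any such form $d_P=k+1$ and $d_D=\ell+1$, and the sizes of the intersections of the primal and dual blocks depend only on the SDP.*

We also obtain the following results.

1. Theorem 2 answers (Q2) completely. In particular, it determines all possible values of $(n,m,r,s,d_P,d_D)$.
2. For (Q3), we construct SDPs with any possible block structure. Theorem 3 gives an algorithm whose outputs are, up to reformulation, exactly the SDPs with a prescribed $d_P$.
3. Theorems 4 and 5 characterize the singularity degree of any feasible system and address the complexity questions raised in [6, Section 3].

**Organization of the paper.** Subsections 1.1 and 1.2 contain related work and preliminaries. Subsection 1.3 states Theorems 1 and 2 and proves the easy part of the first. Section 2 constructs SDPs, and Section 3 treats the singularity degree. The remaining proofs are in Section 4.

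### 1.1 Related literature

Facial reduction is due to Borwein and Wolkowicz [1]; see [2] for a survey. Reformulations and regular facial reduction sequences come from Liu and Pataki [4, 5]. The singularity degree was introduced in [9]. It is known to be attained by steps of maximum rank, see [8], and we reprove this in Lemma 1.

Sremac, Woerdeman and Wolkowicz [8] bound the singularity degree from below using convergence rates along a central path. Wang and Wolkowicz [10] describe it through the faces of a linear image of the cone. Our certificates are finite lists of matrices that can be checked by linear algebra. Hu [3] showed that finding a *longest* facial reduction sequence is NP-hard.

Wei and Wolkowicz [11] generate SDPs without strict complementarity. The closest work is [6]. It generates all such SDPs, and it characterizes the systems whose singularity degree equals the number of equations. As noted there, this controls the singularity degree of only a subsystem of a generated SDP. Step 3 of our Algorithm 1 adapts the Base Equations Algorithm of [6].

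### 1.2 Notation and preliminaries

Let $\mathcal S^n$ be the space of symmetric matrices of order $n$, and let $N=n(n+1)/2$. For $J\subseteq[n]$ we write $\mathbb R^J$ for the coordinate subspace and $M(J)$ for the principal submatrix. A matrix is *supported on* $J$ if its other rows and columns vanish. We abbreviate $P_i\cup\dots\cup P_j$ by $P_{i:j}$. In the setting of (1.1), we let

$$
P_0=\{1,\dots,s\},\qquad G=\{s+1,\dots,n-r\},\qquad Q_0=\{n-r+1,\dots,n\}.
$$

As in [6], a *reformulation* of (P) is obtained by elementary row operations on the equations and by *rotations*. A rotation applies $M\mapsto T^\top MT$, with $T$ invertible, to $C$ and all $A_i$. Primal matrices then change by $X\mapsto T^{-1}XT^{-\top}$. A rotation is *admissible* if $T=I_s\oplus T_G\oplus I_r$ for some $T_G$. Admissible rotations fix $X^*$ and $Z^*$.

We say that $M$ is *psd on* a subspace $K$ if $x^\top Mx\ge0$ for all $x\in K$. The zeros of this form in $K$ then form a subspace, and each such zero $x$ satisfies $x^\top Mz=0$ for all $z\in K$.

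**Definition 1.** We call $(M_0,\dots,M_k)$ a *facial reduction sequence* with *chain* $K_0\supseteq\dots\supseteq K_{k+1}$ if $K_0=\mathbb R^n$, each $M_i$ is psd on $K_i$, and

$$K_{i+1}=\{x\in K_i:\ x^\top M_ix=0\}.$$

It is *regular* with *structure* $(P_0,\dots,P_k)$ if these sets are disjoint and nonempty, and $K_i=\mathbb R^{[n]\setminus P_{0:i-1}}$ for all $i$. We then put $P_{k+1}=[n]\setminus P_{0:k}$.

Thus regularity means that, once the rows and columns in $P_{0:i-1}$ are deleted, $M_i$ is zero except for a positive definite block $M_i(P_i)$. In [6] this block is also diagonal; we return to this in Remark 1.

Induction along the chain gives the basic property of these sequences:

$$
X\succeq0,\quad \langle M_0,X\rangle=\dots=\langle M_k,X\rangle=0\quad\Longrightarrow\quad \operatorname{range}X\subseteq K_{k+1}. \tag{1.2}
$$

If the chain decreases strictly, then the $M_i$ are linearly independent.

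We use the standard theorem of the alternative [2].

**Proposition 1.** *If a subspace of $\mathcal S^n$ contains no nonzero psd matrix, then its orthogonal complement contains a positive definite matrix.*

Let $\mathcal L\subseteq\mathcal S^n$ be an affine subspace that contains a psd matrix. Let $\mathcal L^\perp$ consist of the matrices orthogonal to every point of $\mathcal L$. These are the combinations of the defining equations that have zero right hand side. The *singularity degree* of the system $X\in\mathcal L,\ X\succeq0$ is the least number of terms in a facial reduction sequence in $\mathcal L^\perp$ whose chain ends in the range of a maximum rank solution.

The *canonical chain* of a subspace $\mathcal U\subseteq\mathcal S^n$ is defined by $F_0=\mathbb R^n$ and

$$
F_{i+1}=\{x\in F_i:\ x^\top Mx=0\text{ for every }M\in\mathcal U\text{ that is psd on }F_i\}.
$$

**Lemma 1.** *Let $\mathcal U=\mathcal L^\perp$, and let $d$ be the first index with $F_d=F_{d+1}$.*

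1. *Some facial reduction sequence in $\mathcal U$ has chain $F_0,\dots,F_d$.*
2. *The space $F_d$ is the range of every maximum rank solution, and it contains the range of every psd matrix in $\mathcal U^\perp$.*
3. *The singularity degree is $d$.*

**Proof.** Finitely many matrices suffice in the definition of $F_{i+1}$, and their sum cuts $F_i$ down to $F_{i+1}$. This proves (1). The containment in (2) follows from (1.2).

No matrix of $\mathcal U$ is psd and nonzero on $F_d$. By Proposition 1, applied on $F_d$, some psd $X\in\mathcal U^\perp=\operatorname{span}\mathcal L$ has range $F_d$. Take a solution $X^\circ$ and write $X=\lambda X^\circ+D$ with $D\in\mathcal L-X^\circ$. For large $\rho$, the matrix $(X+\rho X^\circ)/(\lambda+\rho)$ is a solution with range $F_d$. This proves (2).

Finally, by induction, the chain of any facial reduction sequence in $\mathcal U$ satisfies $K_i\supseteq F_i$. This gives (3). ∎

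Now let $X^*$ and $Z^*$ be optimal, with $\langle X^*,Z^*\rangle=0$. Put

$$
\mathcal U_0=\{\mathcal A^*y:\ \langle b,y\rangle=0\},\qquad
\mathcal V_0=\{Y:\ \mathcal AY=0,\ \langle C,Y\rangle=0\}.
$$

The optimal sets of (P) and (D) consist of the psd matrices in

$$
\mathcal L_P=X^*+\mathcal V_0=\{X:\mathcal AX=b,\ \langle Z^*,X\rangle=0\}\qquad\text{and}\qquad \mathcal L_D=Z^*+\mathcal U_0.
$$

These affine spaces do not depend on the choice of $X^*$ and $Z^*$. We define $d_P$ and $d_D$ as the singularity degrees of the two systems. Set

$$
\mathcal U=\mathcal U_0+\mathbb RZ^*=\operatorname{span}\{A_1,\dots,A_m,Z^*\}\cap(X^*)^\perp,\qquad \mathcal V=\mathcal V_0+\mathbb RX^*. \tag{1.3}
$$

Then $\mathcal L_P^\perp=\mathcal U$. Since $\mathcal V=\operatorname{span}\mathcal L_P$ and $\mathcal U=\operatorname{span}\mathcal L_D$, we get

$$
\mathcal V=\mathcal U^\perp=\mathcal L_D^\perp .
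$$

We denote the canonical chains of $\mathcal U$ and $\mathcal V$ by $(F_i)$ and $(F'_j)$.

### 1.3 The canonical normal form and its types

The following notion is the new ingredient of the normal form.

**Definition 2.** Let $(M_0,\dots,M_k)$ be a regular facial reduction sequence with structure $(P_0,\dots,P_k)$. A regular facial reduction sequence $(W_0,\dots,W_p)$ with structure $(R_0,\dots,R_p)$ *retraces* it if

- $R_0=P_{k+1}$, and $R_1,\dots,R_p$ list a partition of $P_k$, then a partition of $P_{k-1}$, and so on down to $P_1$;
- whenever $R_t\subseteq P_i$, the matrix $W_t$ is supported on $P_{i-1:k+1}$.

**Theorem 1.** *Suppose $X^*$ and $Z^*$ in (1.1) are optimal. They both have maximum rank if and only if (P) has a reformulation, using only admissible rotations, whose data satisfy the following for some $k,\ell\ge1$.*

1. *We have $b_1=\dots=b_k=0$, and $(Z^*,A_1,\dots,A_k)$ is a regular facial reduction sequence with structure $(P_0,\dots,P_k)$, where $P_{1:k}=G$.*
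2. *For some $Y_j\in\mathcal V_0$, the sequence $(X^*,Y_1,\dots,Y_\ell)$ is a regular facial reduction sequence with structure $(Q_0,\dots,Q_\ell)$, where $Q_{1:\ell}=G$.*
3. *The sequence in (1) is retraced by a sequence $(X^*,W_1,\dots,W_p)$ with all $W_t\in\mathcal V_0$.*
4. *The sequence in (2) is retraced by a sequence $(Z^*,B_1,\dots,B_q)$ with all $B_t\in\mathcal U_0$.*

*In every such reformulation,*

$$d_P=k+1\qquad\text{and}\qquad d_D=\ell+1 .$$

*Moreover, the $k\times\ell$ matrix $\tau$ with entries $\tau_{ij}=|P_i\cap Q_j|$ is independent of all choices and is invariant under arbitrary reformulations.*

We call $\tau$ the *type* of the SDP. Items (1) and (2) are the normal form of [6]. Items (3) and (4) and the final assertions are new. Note that $P_{k+1}=Q_0$ and $Q_{\ell+1}=P_0$.

The next lemma explains why retracing certifies minimality.

**Lemma 2.** *Let $\mathcal U$ be any subspace of $\mathcal S^n$. Suppose a regular facial reduction sequence $(M_0,\dots,M_k)$ in $\mathcal U$, with structure $(P_0,\dots,P_k)$, is retraced by a sequence in $\mathcal U^\perp$. Then $F_i=\mathbb R^{P_{i:k+1}}$ for $0\le i\le k+1$, and $F_{k+2}=F_{k+1}$.*

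**Proof.** Suppose $F_i=\mathbb R^{P_{i:k+1}}$ for some $i\le k$, and let $M\in\mathcal U$ be psd on $F_i$. Pad $M(P_{i:k+1})$ with zeros to obtain a psd matrix $\hat M$.

The $W_t$ with $R_t\subseteq P_{i+1:k+1}$ form an initial segment of the retracing sequence, and they are supported on $P_{i:k+1}$. So they satisfy $\langle W_t,\hat M\rangle=\langle W_t,M\rangle=0$. By (1.2), $M(P_{i+1:k+1})=0$. Hence $F_{i+1}\supseteq\mathbb R^{P_{i+1:k+1}}$, and $M_i$ shows that equality holds.

For $i=k+1$, the same argument with $W_0$ alone gives $F_{k+2}=F_{k+1}$. ∎

**Proof of "if" and of the final assertions in Theorem 1.** By (1.2), items (1) and (2) show that optimal solutions have rank at most $r$ and $s$, respectively. Reformulations preserve ranks, so $X^*$ and $Z^*$ have maximum rank.

Row operations do not change $\mathcal U$ or $\mathcal V$. A rotation by $T$ maps $F_i$ to $T^{-1}F_i$, and $(F'_j)^\perp$ to $T^{-1}(F'_j)^\perp$. So $d_P$, $d_D$ and the numbers

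$$f_{ij}=\dim\bigl(F_i\cap (F'_j)^\perp\bigr)$$

are invariant. Lemmas 1 and 2 give $d_P=k+1$, $d_D=\ell+1$ and $f_{ij}=|P_{i:k+1}\cap Q_{0:j-1}|$. Therefore

$$
\tau_{ij}=f_{i,j+1}-f_{ij}-f_{i+1,j+1}+f_{i+1,j} \tag{1.4}
$$

is invariant as well. ∎

**Example 2** (Example 1 continued). In Sturm's SDP, $(X^*,W_1,W_2)$ retraces $(Z^*,A_1,A_2)$, because the first row of $W_1$ is zero. In turn, $(Z^*,A_1,A_2)$ retraces $(X^*,W_1+W_2)$. So $d_P=3$, $d_D=2$ and $\tau=\binom11$. After $A_3$ is added, $W_1$ no longer lies in $\mathcal V_0$, and the type becomes the $1\times1$ matrix $(2)$.

Any two partitions of $G$ can appear in the normal form of [6], by Corollary 1 of that paper. The canonical partitions, in contrast, constrain each other.

Let $\tau$ be a nonnegative integer matrix with no zero row or column. A *cell* is a position $(i,j)$ with $\tau_{ij}>0$. Put

$$
\beta(i)=\max\{j:\tau_{ij}>0\},\qquad \alpha(j)=\max\{i:\tau_{ij}>0\}.
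$$

We call $\tau$ a *staircase* if $\alpha$ and $\beta$ are both nonincreasing. A *border cell* is a cell that is last in its row or last in its column. Define

$$
\begin{aligned}
\mu&=\#\{\text{cells that are border cells or are first in their row}\},\\
\nu&=\#\{\text{cells that are border cells or are first in their column}\}.
\end{aligned}
$$

**Theorem 2.** *Let $r,s\ge1$, and let $\tau$ be as above, with entries summing to $n-r-s\ge1$. There is an SDP of order $n$ with $m$ constraints, maximum ranks $r$ and $s$, and type $\tau$ if and only if*

$$
\tau\text{ is a staircase}\qquad\text{and}\qquad \mu\le m\le N-\nu .
$$

*There is one in which both (P) and (D) satisfy Slater's condition if and only if $\tau$ is a staircase and $\mu<m<N-\nu$.*

The assumption $r,s\ge1$ loses nothing, since $P_0$ and $Q_0$ are nonempty in Theorem 1.

For instance, the only permutation matrices that are types are the antidiagonal ones. The $2\times3$ all-ones matrix has $\mu=5$ and $\nu=6$, so for $r=s=1$ it occurs exactly when $5\le m\le30$.

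**Corollary 1.** *Given $n,m$ and $r,s\ge1$ with $r+s<n$, the pair $(d_P,d_D)=(k+1,\ell+1)$ occurs if and only if*

$$1\le k,\ell\le\min\{n-r-s,\ m,\ N-m\}.$$

*With Slater's condition on both sides, the exact condition is*

$$1\le k,\ell\le\min\{n-r-s,\ m-1,\ N-m-1\}.$$

**Proof.** Every row and every column contains a border cell. So $\mu$, $\nu$ and $n-r-s$ are all at least $\max\{k,\ell\}$, and Theorem 2 gives necessity.

Conversely, suppose $k\ge\ell$. The cells $(i,\max\{\ell+1-i,1\})$, $i\in[k]$, support a staircase with $\mu=\nu=k$, whose entries can have any sum that is at least $k$. For $k<\ell$, transpose this construction. ∎

## 2 Generating SDPs with prescribed singularity degrees

### 2.1 SDPs of a prescribed type

Here we prove the "if" parts of Theorem 2. Let $\tau$ be a $k\times\ell$ staircase. Split $G$ into sets $G_{ij}$ of sizes $\tau_{ij}$, and put

$$P_i=\bigcup_jG_{ij},\qquad Q_j=\bigcup_iG_{ij},\qquad P_{k+1}=Q_0,\qquad Q_{\ell+1}=P_0.$$

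Choose $X^*$ and $Z^*$ as in (1.1) with $\operatorname{tr}X^*+\operatorname{tr}Z^*=n$.

**Lemma 3.** *There are mutually orthogonal subspaces $\mathcal U_\tau\ni Z^*$ and $\mathcal V_\tau\ni X^*$, of dimensions $\mu+1$ and $\nu+1$, with the following property. They contain regular facial reduction sequences with structures $(P_0,\dots,P_k)$ and $(Q_0,\dots,Q_\ell)$, respectively, and each sequence is retraced by one in the other subspace.*

**Proof.** Pick indices $u_0\in P_0$, $v_0\in Q_0$, $u_i\in G_{i,\beta(i)}$ and $v_j\in G_{\alpha(j),j}$. Since $\tau$ is a staircase, every cell $(i,j)$ satisfies

$$
u_{i-1}\in P_{i-1}\cap Q_{j:\ell+1},\qquad v_{j-1}\in P_{i:k+1}\cap Q_{j-1}. \tag{2.1}
$$

These two indices are distinct. The first $P$-block that they meet is $P_{i-1}$, and the first $Q$-block is $Q_{j-1}$. So the unordered pair $\{u_{i-1},v_{j-1}\}$ determines the cell.

Let $I_{ij}$ be the diagonal $0/1$ matrix with ones on $G_{ij}$. For each cell, define

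$$
M_{ij}=2I_{ij}-\tau_{ij}E_{u_{i-1}v_{j-1}},\qquad M'_{ij}=I_{ij}+E_{u_{i-1}v_{j-1}}.
$$

Matrices belonging to different cells share no nonzero position, and $\langle M_{ij},M'_{ij}\rangle=2\tau_{ij}-2\tau_{ij}=0$. All these matrices are also orthogonal to $X^*$ and $Z^*$. Summing over cells, put

$$
H_{ij}=\sum_{i'\le i,\ j'\ge j}M_{i'j'},\qquad H'_{ij}=\sum_{i'\ge i,\ j'\le j}M'_{i'j'}.
$$

Let $\mathcal U_\tau$ be spanned by $Z^*$ and the $H_{ij}$ of the cells counted by $\mu$. Let $\mathcal V_\tau$ be spanned by $X^*$ and the $H'_{ij}$ of the cells counted by $\nu$. These spaces are orthogonal. They have the stated dimensions because the sums are triangular.

*The sequence with structure $(P_0,\dots,P_k)$.* Let $(i,j)$ be the first cell of row $i$. By (2.1), deleting the rows and columns in $P_{0:i-1}$ removes all off-diagonal entries of $H_{ij}$. What remains is twice the identity on $P_i$ and zero elsewhere. So $Z^*$, followed by these $k$ matrices, is the required sequence.

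*The retracing sequence in $\mathcal U_\tau$.* List the border cells as $c_1,\dots,c_q$ by decreasing column, and within a column by increasing row. Put $S_0=P_0$. For $c_t=(i,j)$, put $B_t=H_{ij}$, and define the disjoint sets $S_t$ by

$$S_{0:t}=Q_{j+1:\ell+1}\cup(Q_j\cap P_{1:i}).$$

The right hand sides increase strictly with $t$, and every column ends in a border cell. So $S_1,\dots,S_q$ list partitions of $Q_\ell,\dots,Q_1$, in this order.

Consider a summand $M_{i'j'}$ of $B_t$. The index $u_{i'-1}$ belongs either to $P_0$ or to the border cell $(i'-1,\beta(i'-1))$. That cell precedes $c_t$, since $i'-1<i$ and $\beta(i'-1)\ge j'\ge j$. In both cases $u_{i'-1}\in S_{0:t-1}$.

Hence deleting the rows and columns in $S_{0:t-1}$ from $B_t$ leaves twice the identity on $S_t$ and zero elsewhere. By (2.1), $B_t$ is supported on $Q_{j-1:\ell+1}$. Thus $(Z^*,B_1,\dots,B_q)$ retraces any sequence with structure $(Q_0,\dots,Q_\ell)$.

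These two arguments used only the positions of the nonzero entries and the signs on the diagonal. Exchanging the rows and columns of $\tau$ therefore gives the two sequences in $\mathcal V_\tau$. ∎

**Proof of "if" in Theorem 2.** Choose a subspace $\mathcal U$ with $\mathcal U_\tau\subseteq\mathcal U\subseteq\mathcal V_\tau^\perp$. Its dimension can be any integer in the nonempty interval $[\mu+1,\ N-\nu-1]$. Let $\mathcal R$ be one of the following spaces.

| $\mathcal R$ | $m=\dim\mathcal R$ |
|---|---|
| a complement of $\mathbb RZ^*$ in $\mathcal U$ | $\dim\mathcal U-1$ |
| $(\mathcal U\cap I^\perp)+\mathbb R(I-Z^*)$ | $\dim\mathcal U$ |
| $\mathcal U+\mathbb RI$ | $\dim\mathcal U+1$ |

The dimensions are as listed because $\langle I,Z^*\rangle>0$, $\langle I,X^*\rangle>0$ and $\mathcal U\perp X^*$. For the same reasons, $(\mathcal R+\mathbb RZ^*)\cap(X^*)^\perp=\mathcal U$ in each case.

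Let $A_1,\dots,A_m$ be a basis of $\mathcal R$, and put $b=\mathcal AX^*$ and $C=Z^*$. Then $X^*$ and $Z^*$ are optimal, and $\mathcal U$ is the space in (1.3). By Lemma 3 and (1.2), both solutions have maximum rank. By Lemma 2 and (1.4), the type is $\tau$. This covers every $m$ with $\mu\le m\le N-\nu$.

The second choice of $\mathcal R$ covers every $m$ with $\mu<m<N-\nu$. For this choice $I$ is dual feasible, since $I-Z^*\in\mathcal R$. Also, $\langle I-X^*,I-Z^*\rangle=0$ by our choice of traces, so $I-X^*\perp\mathcal R$. Hence $I$ is primal feasible as well. ∎

### 2.2 All SDPs with a prescribed primal singularity degree

**Algorithm 1.**

*Input:* $n,m$, ranks $r,s\ge1$, and $k$ with $1\le k\le\min\{n-r-s,m,N-m\}$.

1. Choose $X^*$ and $Z^*$ as in (1.1), and a partition $P_1,\dots,P_k$ of $G$.
2. Choose a regular facial reduction sequence $(Z^*,A_1,\dots,A_k)$ with structure $(P_0,\dots,P_k)$. Choose a sequence $(X^*,W_1,\dots,W_p)$ that retraces it, with structure $(R_0,\dots,R_p)$ and $p\le N-m$.
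3. For $i=1,\dots,k$, consider the indices $t$ with $R_t\subseteq P_{1:i}$. Reassign the $(P_{i-1},Q_0)$ blocks, and their transposes, in $A_i$ and in these $W_t$. Any values that give $\langle A_i,W_t\rangle=0$ for all these $t$ are allowed.
4. Extend $A_1,\dots,A_k$ to linearly independent matrices $A_1,\dots,A_m$ orthogonal to $W_1,\dots,W_p$.
5. Put $b=\mathcal AX^*$ and $C=Z^*+\mathcal A^*y$, with $y$ arbitrary.

**Theorem 3.** *Algorithm 1 can be completed whatever choices are made. Its output has maximum ranks $r$ and $s$, and $d_P=k+1$. Every SDP with these parameters is a reformulation of an output.*

**Proof.** Step 2 prescribes only zero patterns and positive definite blocks, and $p=k$ is allowed.

The blocks reassigned in Step 3 are unrestricted by Definitions 1 and 2. To carry out iteration $i$, we may give $A_i$ any nonzero block and then solve one nontrivial linear equation for each $W_t$. Earlier equations are preserved, since the $(P_{i-1},Q_0)$ block of $A_h$ is zero for $h<i$.

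If $R_t\subseteq P_{i+1:k}$, then $W_t$ is supported on $P_{i:k+1}$ and $W_t(P_i)=0$. So $\langle A_i,W_t\rangle=0$ holds automatically. Step 4 is therefore possible, as $k\le m\le N-p$.

In the output, $X^*$ and $Z^*$ are optimal and $A_1,\dots,A_k\in\mathcal U_0$. Since $W_t(P_0)=0$, we also have $W_t\in\mathcal V_0$. By (1.2) the ranks are maximal, and Lemmas 1 and 2 give $d_P=k+1$.

Conversely, put a given SDP in the form of Theorem 1. The $W_t$ are linearly independent and orthogonal to all $A_i$, so $p\le N-m$. Step 2 may choose the sequences in items (1) and (3), and Step 3 may leave them unchanged. Steps 4 and 5 may then choose the remaining data. ∎

## 3 The singularity degree

We now consider an arbitrary system

$$\mathcal AX=b,\qquad X\succeq0. \tag{3.1}$$

Suppose it is feasible. Singularity degree $0$ is certified by a positive definite solution. Degree $1$ is certified by a solution and a nonzero psd $\mathcal A^*y$ with $\langle b,y\rangle=0$ whose ranks sum to $n$. The next theorem covers all other values.

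**Theorem 4.** *Let $d\ge2$. A feasible system (3.1) has singularity degree $d$ if and only if it has a reformulation with the following properties.*

1. *We have $b_1=\dots=b_d=0$, and $(A_1,\dots,A_d)$ is a regular facial reduction sequence.*
2. *This sequence is retraced by some $(X^*,W_1,\dots,W_p)$ with $\mathcal AX^*=b$ and $\mathcal AW_t=0$ for $t=1,\dots,p$.*

The "if" part follows from Lemmas 1 and 2. We prove the converse in Subsection 4.2.

These certificates have polynomial size and are checked by linear algebra. So for feasible systems in the real number model, each of the questions "is the singularity degree $\le d$, $\ge d$, or $=d$?" has polynomially checkable certificates for both answers. In [6], a certificate was given for a positive answer to the first question, and the other two were left open. We can also locate the complexity in the Turing model.

**Theorem 5.** *In both the Turing model and the real number model, computing the singularity degree of a feasible system and deciding semidefinite feasibility are equivalent under polynomial-time oracle reductions.*

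**Proof.** We first compute the degree of a feasible system (3.1), using a device of Ramana [7]. Put $S_0=0$. For $t=1,\dots,i$, impose the constraints

$$
\mathcal A^*y^t=S_t+T_t+T_t^\top,\quad \langle b,y^t\rangle=0,\quad S_t\succeq0,\quad
\begin{pmatrix}S_{t-1}&T_t\\T_t^\top&\Theta_t\end{pmatrix}\succeq0. \tag{3.2}
$$

The last one holds for some $\Theta_t$ exactly when $\operatorname{range}T_t\subseteq\operatorname{range}S_{t-1}$.

If $\operatorname{range}S_{t-1}\subseteq F_{t-1}^\perp$, then the quadratic forms of $\mathcal A^*y^t$ and $S_t$ agree on $F_{t-1}$, so both vanish on $F_t$. By induction, $\operatorname{range}S_t\subseteq F_t^\perp$ for all $t$.

Equality can hold for all $t$ at once. Let $\mathcal A^*y^t$ be the successive terms in Lemma 1(1), and let $\Pi$ be the orthogonal projection onto $F_{t-1}$. Then take

$$
S_t=\Pi(\mathcal A^*y^t)\Pi+I-\Pi,\qquad T_t=\tfrac12(I-\Pi)(\mathcal A^*y^t-S_t)(I+\Pi).
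$$

Thus $x\in F_i^\perp$ exactly when (3.2) is feasible together with $\left(\begin{smallmatrix}S_i&x\\x^\top&\theta\end{smallmatrix}\right)\succeq0$ for some $\theta$. The dimension of $F_i^\perp$ is the number of $u\in[n]$ for which some such $x$ has $x_1=\dots=x_{u-1}=0$ and $x_u=1$. So $O(n^2)$ feasibility queries of polynomial size give all these dimensions, and hence the degree.

Conversely, suppose we wish to decide whether (3.1) is feasible. Add new indices $0,z_1,\dots,z_h$, where $h=n+3$, and consider the homogeneous system

$$
\mathcal A\bigl(X([n])\bigr)=X_{00}\,b,\quad X_{z_1z_1}=0,\quad X_{z_{j+1}z_{j+1}}=X_{z_j0}\ \ (1\le j<h),\quad X\succeq0. \tag{3.3}
$$

In every solution, all rows $z_j$ vanish. We claim that (3.1) is feasible exactly when (3.3) has degree at least $h$.

Suppose (3.1) is infeasible. The first group of equations, viewed as a system on $[n]\cup\{0\}$, then forces $X_{00}=0$. At most $n+1$ steps reach the range $F\subseteq\mathbb R^{[n]}$ of its maximum rank solutions. The sum of the other equations then eliminates all $z_j$ in one more step. Since $F$ is the range of a solution of (3.3), the degree is at most $n+2$.

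Suppose (3.1) is feasible. Then (3.3) has a block diagonal solution with $X_{00}=1$, so the unit vector $e_0$ lies in every member $F_i$ of its canonical chain. We show by induction that $e_{z_j}\in F_i$ for all $j>i$.

Let $M$ be a combination of the constraint matrices that is psd on $F_i$. Since $e_0\in F_{i+1}$, we have $M_{00}=0$, and hence $M_{z_j0}=0$ for $j>i$. The form of the constraints gives $M_{z_{j+1}z_{j+1}}=-2M_{z_j0}=0$ for $i<j<h$, which completes the induction. So $e_{z_h}\in F_{h-1}$, and the degree is at least $h$. ∎

## 4 Proofs of Theorems 1, 2 and 4

### 4.1 Lemmas

The first lemma constructs a retracing sequence without fixing coordinates.

**Lemma 4.** *Let $\mathcal U$ be a subspace with canonical chain $F_0\supsetneq\dots\supsetneq F_{k+1}=F_{k+2}$. Let $X^*\in\mathcal U^\perp$ be psd with range $F_{k+1}$. Then $\mathcal U^\perp$ contains a facial reduction sequence $(X^*,W_1,\dots,W_p)$, with chain $(K_t)$, such that:*

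1. *The spaces $K_1^\perp\subsetneq\dots\subsetneq K_{p+1}^\perp$ run from $F_{k+1}$ to $F_1$ and include every $F_i$ in between.*
2. *If $F_{i+1}\subseteq K_t^\perp\subsetneq F_i$ with $1\le i\le k$, then $\operatorname{range}W_t\subseteq F_{i-1}$.*

**Proof.** We have $K_1^\perp=F_{k+1}$. Suppose we have reached $K_t$ with $F_{i+1}\subseteq K_t^\perp\subsetneq F_i$, where $i\ge1$. It suffices to find $W_t$ as in (2) with $K_t^\perp\subsetneq K_{t+1}^\perp\subseteq F_i$.

Choose orthonormal coordinates in which

$$K_t^\perp=\mathbb R^{J_0},\qquad F_i=\mathbb R^{J_1},\qquad F_{i-1}=\mathbb R^{J_2}.$$

Put $J=J_2\setminus J_0$, and let $\mathcal T$ be the space of symmetric matrices supported on $J_2$. We claim that some $W\in\mathcal U^\perp\cap\mathcal T$ has $W(J)$ psd and nonzero.

Otherwise, Proposition 1 gives a matrix $\Theta$ that is supported on $J$, has $\Theta(J)\succ0$, and lies in

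$$(\mathcal U^\perp\cap\mathcal T)^\perp=\mathcal U+\mathcal T^\perp .$$

So some $M\in\mathcal U$ has $M(J_2)=\Theta(J_2)$. This $M$ is psd on $F_{i-1}$, and its zeros there are $\mathbb R^{J_0}$. The definition of the canonical chain gives $F_i\subseteq K_t^\perp$, a contradiction. This proves the claim.

By Lemma 1(1), some $M\in\mathcal U$ is psd on $F_{i-1}$ with zero set $F_i$. So $M(J_2)$ is zero except for a positive definite block on $J_2\setminus J_1\subseteq J$. Since $\langle M,W\rangle=0$, we get $W(J_2\setminus J_1)=0$.

As $W$ is supported on $J_2$, it is therefore psd and nonzero on $K_t$, and its quadratic form vanishes on $F_i^\perp$. We take $W_t=W$. ∎

The second lemma is classical.

**Lemma 5.** *Given two chains of subspaces of a finite-dimensional space, there is a basis such that every member of either chain is spanned by basis vectors.*

**Proof.** Choose invertible matrices $T_1$ and $T_2$ whose leading columns span the members of the first and second chain, respectively. The Bruhat decomposition gives $T_1^{-1}T_2=U_1\Pi U_2$, with $U_1,U_2$ invertible upper triangular and $\Pi$ a permutation matrix. Then $T_1U_1$ and $T_2U_2^{-1}$ have the same columns up to order. These columns form the required basis. ∎

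### 4.2 Completing the proofs of Theorems 1 and 4

**Proof of "only if" in Theorem 1.** Suppose $X^*$ and $Z^*$ have maximum rank. By Lemma 1(2), applied to $\mathcal L_D$, the range of every psd matrix in $\mathcal U$ lies in that of $Z^*$. Hence $F_1=\ker Z^*=\mathbb R^{G\cup Q_0}$.

The chain $(F_i)$ ends in $\mathbb R^{Q_0}\ne F_1$. So $d_P=k+1$ with $k\ge1$, and in particular $s\ge1$. Symmetrically, $d_D=\ell+1$ with $\ell\ge1$, and $r\ge1$.

Lemma 1(1) gives facial reduction sequences $(Z^*,M_1,\dots,M_k)$ in $\mathcal U$ and $(X^*,Y_1,\dots,Y_\ell)$ in $\mathcal V$, with chains $(F_i)$ and $(F'_j)$. Applying Lemma 4 to $\mathcal U$ and to $\mathcal V$ gives $(X^*,W_1,\dots,W_p)$ in $\mathcal V$ and $(Z^*,B_1,\dots,B_q)$ in $\mathcal U$. Denote their chains by $(K_t)$ and $(K'_t)$.

In each of the four sequences we may subtract multiples of the first term from the later terms. This preserves the chain and the range conditions of Lemma 4. So we may assume that $M_i,B_t\in\mathcal U_0$ and $Y_j,W_t\in\mathcal V_0$.

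Now consider the two chains

$$(K_t^\perp)_{t\ge1}\qquad\text{and}\qquad(K'_t)_{t\ge1}.$$

The first includes all $F_i$ with $i\ge1$, and the second includes all $(F'_j)^\perp$ with $j\ge1$. Every member lies between $\mathbb R^{Q_0}$ and $\mathbb R^{G\cup Q_0}$, so it is the sum of $\mathbb R^{Q_0}$ and a subspace of $\mathbb R^G$. Apply Lemma 5 to these subspaces of $\mathbb R^G$, and let the resulting basis form the columns of $T_G$.

Rotate by $T=I_s\oplus T_G\oplus I_r$. This replaces each member $K$ of the two chains by $T^{-1}K$, which is a coordinate subspace. So all four sequences become regular, and the conclusions of Lemma 4 become the conditions of Definition 2.

Finally, the rotated $M_1,\dots,M_k$ are linearly independent combinations of the constraints with zero right hand side. Row operations make them the first $k$ constraints. ∎

**Proof of "only if" in Theorem 4.** Let $\mathcal U=\{\mathcal A^*y:\langle b,y\rangle=0\}$, and let $X^*$ be a maximum rank solution. If $X^*=0$, then Lemma 1(2) and Proposition 1 give a positive definite matrix in $\mathcal U$, so $d=1$. Hence $X^*\ne0$.

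Apply Lemmas 1 and 4 with $k=d-1$. Since $\mathcal U^\perp=\ker\mathcal A+\mathbb RX^*$, we may assume $\mathcal AW_t=0$. Rotate so that all $K_t^\perp$ become coordinate subspaces, and finish with row operations as above. ∎

**Remark 1.** A further admissible rotation makes all blocks $A_i(P_i)$ and $Y_j(Q_j)$ diagonal, as in [6], while keeping both structures. The retracing sequences may then cease to be regular.

First take $T$ block diagonal with respect to the $P_i$. Let each $T(P_i)$ be block upper unitriangular with respect to the sets $P_i\cap Q_j$, ordered by $j$. By block Gaussian elimination, such a $T$ can make every $A_i(P_i)$ block diagonal. It preserves all $F_i$ and $(F'_j)^\perp$, and it fixes each $Y_j(Q_j)$ because $T(Q_j)=I$.

The symmetric step makes every $Y_j(Q_j)$ block diagonal. Finally, on each set $P_i\cap Q_j$, rotate the block of $A_i$ to the identity and then diagonalize the block of $Y_j$ orthogonally.

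### 4.3 Completing the proof of Theorem 2

**Proof of "only if".** Put the SDP in the form of Theorem 1, and let $(S_0,\dots,S_q)$ be the structure of $(Z^*,B_1,\dots,B_q)$. The diagonal of $B_t$ is positive on $S_t$ and zero outside $S_{0:t}$. Also,

$$
S_t\subseteq Q_j\quad\Longrightarrow\quad Q_{j+1:\ell+1}\subseteq S_{0:t-1}\ \text{ and }\ S_{0:t}\subseteq Q_{j:\ell+1}. \tag{4.1}
$$

For a matrix $M$ with nonzero diagonal, consider the pairs $(i,j)$ such that $M$ has a nonzero diagonal entry in $P_i\cap Q_j$. The *leading position* of $M$ is the pair with the largest $i$ and, subject to that, the smallest $j$. Matrices with distinct leading positions are linearly independent. We find $\mu+1$ such matrices in $\mathcal U$, and prove the staircase property along the way.

*First cells of rows.* The leading position of $Z^*$ is $(0,\ell+1)$. For $i\in[k]$, the leading position of $A_i$ is the first cell of row $i$.

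*Last cells of rows.* Fix $i\in[k]$. Let $t$ be the first index such that $S_t$ meets $P_{i:k+1}$, and suppose $S_t\subseteq Q_j$. Then $B_t$ is psd on $\mathbb R^{P_{i:k+1}}=F_i$, so its quadratic form vanishes on $F_{i+1}$. Hence its diagonal is zero on $P_{i+1:k+1}$, and $S_t$ meets $P_i$.

By (4.1) and the choice of $t$, the set $Q_{j+1:\ell+1}$ does not meet $P_{i:k}$. Therefore

$$\beta(i')\le j=\beta(i)\qquad\text{for all } i'\ge i .$$

So $\beta$ is nonincreasing, and by (4.1) the leading position of $B_t$ is $(i,\beta(i))$. Exchanging the primal and dual sides shows that $\alpha$ is nonincreasing too. Thus $\tau$ is a staircase.

*Last cells of columns.* Fix $j\in[\ell]$, and choose $t$ so that $S_t$ meets $P_{\alpha(j)}\cap Q_j$. By (4.1) and the monotonicity of $\alpha$,

$$S_{0:t}\subseteq Q_{j:\ell+1}\subseteq P_{0:\alpha(j)}.$$

So the leading position of $B_t$ is $(\alpha(j),j)$.

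We conclude that $\dim\mathcal U\ge\mu+1$. Symmetrically, $\dim\mathcal V\ge\nu+1$. Since $\mathcal V=\mathcal U^\perp$,

$$\mu+1\le\dim\mathcal U\le N-\nu-1 .$$

By (1.3), $\dim\mathcal U=m+\varepsilon_1-\varepsilon_2$. Here $\varepsilon_1=1$ if $C\notin\operatorname{span}\{A_i\}$, $\varepsilon_2=1$ if $b\ne0$, and each is zero otherwise. This gives $\mu\le m\le N-\nu$.

Finally, suppose both problems satisfy Slater's condition. If $C\in\operatorname{span}\{A_i\}$, then every primal feasible matrix is optimal, so $r=n$. If $b=0$, then likewise $s=n$. Both are impossible. Hence $\dim\mathcal U=m$, and $\mu<m<N-\nu$. ∎

## 5 Conclusion

Adding retracing sequences to the normal form of [6] makes its block structure unique and turns its upper bounds on the singularity degrees into exact values. The possible types are the staircases, and two counts of cells give the exact range of the number of constraints.

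The type records the block structure only, and we do not claim that SDPs of the same type are reformulations of each other. Algorithm 1 produces all SDPs with a given primal singularity degree, while Subsection 2.1 produces some SDPs of each type. We leave open whether an equally direct algorithm produces all SDPs of a given type.

## References

[1] J. M. Borwein and H. Wolkowicz. Regularizing the abstract convex program. *J. Math. Anal. Appl.* 83, 1981.

[2] D. Drusvyatskiy and H. Wolkowicz. The many faces of degeneracy in conic optimization. *Found. Trends Optim.* 3, 2017.

[3] H. Hu. The maximum singularity degree for linear and semidefinite programming. arXiv:2402.11795.

[4] M. Liu and G. Pataki. Exact duality in semidefinite programming based on elementary reformulations. *SIAM J. Optim.* 25, 2015.

[5] M. Liu and G. Pataki. Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming. *Math. Program.* 167, 2018.

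[6] G. Pataki. Strict complementarity in semidefinite programming, singularity degree, and the (dis)connection of forward and backward errors. arXiv:2607.12942, 2026.

[7] M. V. Ramana. An exact duality theory for semidefinite programming and its complexity implications. *Math. Program.* 77, 1997.

[8] S. Sremac, H. J. Woerdeman and H. Wolkowicz. Error bounds and singularity degree in semidefinite programming. *SIAM J. Optim.* 31, 2021.

[9] J. F. Sturm. Error bounds for linear matrix inequalities. *SIAM J. Optim.* 10, 2000.

[10] F. Wang and H. Wolkowicz. Singularity degree of non-facially exposed faces. arXiv:2211.00834.

[11] H. Wei and H. Wolkowicz. Generating and measuring instances of hard semidefinite programs. *Math. Program.* 125, 2010.
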